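# Scale Drift in the Triangle Puzzle: Log-Scale Synchronization Collapses on Large Noisy Planar Triangulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The TriP method of Fan, Li, Wang and Shi estimates camera distances by synchronizing the log-scales of overlapping triangles. No length can vanish in this parametrization, and recovery guarantees are known for noiseless complete graphs. We ask whether the synchronized scale drifts across a large local graph when the directions are noisy. Let $n$ cameras form a shape-regular triangulation of a square. Let the directions carry independent, bounded, in-plane noise of small fixed size $\sigma$ with a regular density, and no outliers. We prove that **every** synchronization rule driven by the residuals, whatever its loss, has error of order at least $\sigma^2\sqrt{\log n}$ in the log-ratio of two far-apart lengths. Once the mean length is normalized, all but a vanishing fraction of the estimated lengths tend to zero. On uniformly Delaunay layouts, least squares with cotangent weights matches the lower bound up to a deterministic bias. Uniform weights fluctuate at the larger order $\sigma\sqrt{\log n}$ on layouts where they are unbalanced. The drift is caused by the formulation: a classical linear estimator has root-mean-square edge error $O(\sigma)$ on the same data for every $n$. For least squares, we extend the variance lower bound to bounded-degree viewing graphs in $\mathbb R^3$ with well-shaped triangles.

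## 1 Introduction

Global Structure-from-Motion places the cameras by translation averaging. The input is a viewing graph $G=([n],E)$ with a noisy estimate $d_{ij}$ of the direction of $x_i^*-x_j^*$ on each edge. The output should be the locations $x_i^*$, up to translation and scale. Since directions carry no lengths, a solver can reduce its residuals by shrinking all or part of the scene. This failure is called collapse.

TriP [11] addresses collapse by a change of variables. The directions of a triangle $t$ determine its side lengths $h_{t,e}$ up to a factor $e^{z_t}$. Two triangles on a common edge should assign it the same length, which leads to

$$
\min_z\ \sum_{t,u\ \text{sharing an edge}\ e} w_{tu}\,\rho\big(z_t+\log h_{t,e}-z_u-\log h_{u,e}\big). \tag{1}
$$

The lengths $e^{z_t}h_{t,e}$ are positive by construction. However, positive lengths can still be negligible compared with their mean, and the exponential turns any wandering of $z$ into a multiplicative distortion. The theory in [11] concerns complete graphs, where any two triangles are a few overlaps apart. Its synthetic experiments use local graphs on surfaces, where the scale must pass through many triangles. This raises the question studied here:

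> Does the scale in (1) drift on a large noisy local graph? If so, can a better loss or better weights stop it?

### 1.1 Related work

Exact recovery under adversarial corruption has been studied for ShapeFit [14], LUD [16, 19], Cycle-Sync [17] and TriP [11]. These guarantees assume exact inlier directions. Length ratios from sines of triangle angles appear in [15], and log-scale averaging appears in [7]. TriDE [5] uses triangles to refine the directions themselves. We know of no earlier noise analysis of (1).

Error accumulation along chains of triangles is classical in geodesy [12], and scale drift along trajectories is familiar in monocular SLAM [22]. The closest mathematical results concern relative measurements with *independent* errors. The optimal linear variance is then an effective resistance, which grows logarithmically in two dimensions [2, 4]. Related impossibility results for synchronization on planar grids [1] follow the Mermin–Wagner principle [18].

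Those results do not settle our question, because the errors in (1) are strongly dependent. We will see that their first-order contribution to the drift can be cancelled, and that the directions themselves determine the scale without drift. The obstruction is of second order in the noise and is specific to (1).

Our proofs borrow several ideas. Slowly varying perturbations come from Mermin–Wagner arguments, and our integration by parts is that of the Cramér–Rao inequality. The creases of Appendix A come from Maxwell's correspondence between stresses and polyhedral liftings [23]. Triangles glued with mismatched scales form a dilation surface [9]. Cotangent weights go back to [8, 20], and their reciprocals arise on the dual graph in the variational theory of circle patterns [3, 21].

### 1.2 Our Approach and Contributions

We perturb the directions so that the optimal residuals of (1) stay exactly the same while the scale changes slowly across the layout. Such a perturbation can be assembled from local moves, and the noise itself makes these moves possible. Under the assumptions of Section 2, we obtain the following.

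- **No loss prevents collapse.** On planar triangulations, every residual-driven synchronizer drifts. This includes least squares, $\ell_1$, and fixed or annealed Cauchy iterations.
- **The rate is sharp.** On uniformly Delaunay layouts, cotangent weights attain it up to a deterministic bias. Unbalanced weights lose a factor of order $1/\sigma$.
- **Least squares also drifts on denser graphs.** For bounded degree and well-shaped triangles in $\mathbb R^3$, its variance is at least of order $\sigma^4$ times an effective resistance.
- **The drift is avoidable.** On planar triangulations, least squares on the locations with one linear constraint does not collapse.

## 2 The Triangle Puzzle under Noise

### 2.1 Step 1: Layout and Triangle Shapes

Fix $\kappa\ge1$. A *layout* is a triangulation of $Q=[0,L]^2$ with vertices $x_1^*,\dots,x_n^*$, edge lengths in $[1/\kappa,\kappa]$, and angles at least $1/\kappa$. Thus $n\asymp L^2$. Its edges form the viewing graph, and its faces form the set $T$ of puzzle pieces. The faces are all the triangles of the graph unless some 3-cycle encloses a camera.

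The measured direction of an edge $e$ is the true one rotated in the plane by an angle $\varepsilon_e$. The variables $\varepsilon_e/\sigma$ are independent with a common density $p$. We assume that $p$ is $C^1$ on $\mathbb R$, is supported in $[-1,1]$, and satisfies $\int_{p>0}|p'|^4p^{-3}<\infty$. An example is $p(s)\propto(1-s^2)_+^4$.

Constants $c,C>0$, including those in $O(\cdot)$, depend only on $\kappa$ and $p$. **Throughout, $L\ge C$ and $0<\sigma\le c$.** Norms are Euclidean or $L^2$.

Let $\alpha_{t,e}$ be the measured angle of $t$ opposite $e$, and put $h_{t,e}=\sin\alpha_{t,e}$. These angles stay bounded away from $0$ and $\pi$. Every measured triangle closes exactly, so TriP's closure test accepts all pieces and gives them equal reliability weights. The true log-scale $z_t^*$ is the logarithm of the circumdiameter of $t$.

### 2.2 Step 2: Log-Scale Synchronization

Let $E^\circ$ be the set of interior edges. Name the two triangles on $e\in E^\circ$ as $e^+$ and $e^-$, and set

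$$
(Dz)_e=z_{e^+}-z_{e^-},\qquad g_e=\log h_{e^-,e}-\log h_{e^+,e}.
$$

The residual vector of (1) is $Dz-g$.

**Definition 2.1.** A *synchronizer* is a measurable map $\hat z:\mathbb R^{E^\circ}\to\mathbb R^T$ such that, for all $g$ and $\varphi$,

$$
\hat z(g+D\varphi)=\hat z(g)+\varphi\quad\text{up to an additive constant.}
$$

It may depend on the true layout and on the noise law.

In words, rescaling the pieces before solving the puzzle does not change the assembled picture. A minimizer of $\sum_e\rho_e((Dz-g)_e)$ is a synchronizer for any losses $\rho_e$, if ties are broken using the residuals alone. So is any iteration that starts from a synchronizer and computes its increments from residuals. This covers TriP's reweighted least squares, local averaging and proximal annealing, started from least squares or from a fixed spanning tree.

### 2.3 Step 3: Lengths and Contrasts

For each edge $e$, fix a triangle $t\supset e$. We allow any length estimate of the form

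$$
\log\hat\ell_e=\hat z_t+\log h_{t,e}+F_e(D\hat z-g) \tag{2}
$$

with $F_e$ measurable. TriP's median of proposals, taken over triangles selected by their residuals, has this form.

A *contrast* is a nonzero $f\in\mathbb R^T$ with $\sum_tf_t=0$. Its effective resistance in the triangle-overlap graph is

$$
R(f)=\min\{\|J\|^2:D^\top J=f\}=\langle f,(D^\top D)^\dagger f\rangle .
$$

Two contrasts are of particular interest.

- For $f=\mathbf 1_t-\mathbf 1_u$, with centroids at distance $r\ge2$, we have $R(f)\ge c\log r$.
- For the difference between the averages over the right and left halves of $Q$, we have $R(f)\asymp1$ and $\|f\|\asymp1/L$.

These estimates are verified in Appendices A.4 and B.3.

## 3 Theoretical Guarantees

**Theorem 3.1 (Every synchronizer drifts).** *In the model of Section 2, for every synchronizer, contrast $f$, $m\in\mathbb R$ and $K>0$,*

$$
\mathbb P\big(|\langle f,\hat z\rangle-m|\le K\big)\le C\,\frac{K+\sigma\|f\|}{\sigma^2\sqrt{R(f)}} .
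$$

Since $m$ is arbitrary, no deterministic bias correction helps.

**Corollary 3.2 (Collapse).** *In the same model, take any synchronizer and any lengths of the form (2).*

1. *For $K\ge2$, let $N_K$ be the largest number of estimated lengths lying in one interval $[s,Ks]$, $s>0$. Then*
$$\mathbb E\,(N_K/|E|)^2\le \frac{C\log K}{\sigma^2\sqrt{\log n}}.$$
2. *Let $A$ be a possibly data-dependent set of at least $n-1$ edges, and rescale the lengths to have mean one on $A$. For fixed $\sigma$ and $\delta>0$, the fraction of $A$ with $\hat\ell_e\ge\delta$ tends to zero in probability as $n\to\infty$.*
3. *If $L\ge C/\sigma$, then with probability at least $1/2$ the mean log-scale errors in the two halves of $Q$ differ by at least $c\sigma^2$.*

The true lengths all lie in $[1/\kappa,\kappa]$. Part 1 therefore shows that no global rescaling brings a fixed positive fraction of the estimates within a fixed factor of the truth.

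We next consider least squares with deterministic weights $w_e\in[1/\kappa,\kappa]$. At an interior camera $v$, define the imbalance

$$
b_v=\sum_{j\sim v}\frac{x_j^*-x_v^*}{w_{vj}} .
$$

Call the weights *$\beta$-unbalanced* if, for every point of $Q$ and every unit vector $u$, some interior camera $v$ within distance $\kappa$ of that point has $|\langle u,b_v\rangle|\ge\beta$. The *cotangent weights* are

$$
w_e=\frac{2}{\cot\alpha^*_{e^+,e}+\cot\alpha^*_{e^-,e}},
$$

where $\alpha^*$ denotes the true angles. They have $b_v=0$ everywhere. Requiring them to lie in $[1/\kappa,\kappa]$ is a uniform Delaunay condition.

**Theorem 3.3 (The role of the weights).** *In the model of Section 2, let $\hat z$ minimize $\sum_ew_e(Dz-g)_e^2$, with deterministic $w_e\in[1/\kappa,\kappa]$. Write $R=R(f)$.*

*(a) Always $\operatorname{Var}\langle f,\hat z\rangle\le C\sigma^2R$. If the weights are $\beta$-unbalanced and $\sigma\le c\beta$, then*
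$$\operatorname{Var}\langle f,\hat z\rangle\ge c\beta^2\sigma^2R-C\sigma^2\|f\|^2 .$$

*(b) If the weights are the cotangent weights, then*
$$\operatorname{Var}\langle f,\hat z\rangle\le C\big(\sigma^2\|f\|\sqrt R+\sigma^4R\big).$$

When $\|f\|\le c\sigma^2\sqrt R$, the synchronizer $\hat z-\mathbb E\hat z+z^*$ built from (b) has root-mean-square error $O(\sigma^2\sqrt R)$. Hence Theorem 3.1 is sharp.

Both parts can apply to the same layout. Start from a staggered grid of isosceles triangles with base and height one, completed by right triangles along two sides of $Q$. Move a sparse periodic set of interior cameras by a small distance $\beta$, alternately horizontally and vertically. For a suitable $\kappa$, the layout is uniformly Delaunay and uniform weights are $\beta$-unbalanced. For large $L$, the left–right contrast then has variance of order $\sigma^2$ with uniform weights, and $O(\sigma^2/L+\sigma^4)$ with cotangent weights.

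For least squares, drift does not depend on planarity or on having only two triangles per edge.

**Theorem 3.4 (General viewing graphs).** *Let the cameras lie in $\mathbb R^3$ and let the viewing graph have degree at most $\kappa$. Fix a family of its triangles, with angles at least $1/\kappa$, whose overlap graph is connected. Define $R(f)$ in that overlap graph.*

*Let $d_e$ be the normalization of $d_e^*+\sigma\xi_e$, where $\sigma\le c$. Assume that the $\xi_e\perp d_e^*$ are independent, satisfy $\|\xi_e\|\le1$, and have variance at least $1/\kappa$ in every direction orthogonal to $d_e^*$. Let $h_{t,e}=\|d_a\times d_b\|$, where $a,b$ are the other edges of $t$.*

*For any deterministic positive weights, the least-squares solution of (1) satisfies*
$$\operatorname{Var}\langle f,\hat z\rangle\ge c\sigma^4R(f).$$
*If the weights lie in $[1/\kappa,\kappa]$, the variance is also at most $C\sigma^2R(f)$.*

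In particular, the variance between distant triangles is unbounded whenever the overlap graph has at most quadratic volume growth. This is the case for nearest-neighbor graphs on a planar grid.

The last result shows that the directions contain the information that synchronization loses. It uses the cross-product objective of [13] with the normalization of [14]. We write $q^\perp$ for $q$ rotated counterclockwise by a right angle.

**Proposition 3.5 (The drift is avoidable).** *Take a layout as in Section 2 and arbitrary errors $|\varepsilon_e|\le\sigma$. Let $y$ minimize $\sum_{ij\in E}\langle y_i-y_j,d_{ij}^\perp\rangle^2$ subject to $\sum_{ij\in E}\langle y_i-y_j,d_{ij}\rangle=1$. Then, for some $s>0$,*

$$
\frac1{|E|}\sum_{ij\in E}\|s(y_i-y_j)-(x_i^*-x_j^*)\|^2\le C\sigma^2 .
$$

Table 1 compares these results.

| Estimator | Setting | Size of the error |
|---|---|---|
| Any synchronizer | planar triangulation | $\gtrsim\sigma^2\sqrt R$ |
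| Least squares, cotangent weights | uniformly Delaunay | standard deviation $\asymp\sigma^2\sqrt R$ |
| Least squares, unbalanced weights | planar triangulation | standard deviation $\asymp\sigma\sqrt R$ |
| Least squares, any fixed weights | bounded degree in $\mathbb R^3$ | standard deviation $\gtrsim\sigma^2\sqrt R$ |
| Constrained least squares on locations | planar triangulation | edge error $O(\sigma)$ for all $n$ |

*Table 1. The first four rows concern $\langle f,\hat z\rangle$ for large $R(f)/\|f\|^2$. Constants in the third row depend on $\beta$.*

## 4 Conclusion and Limitations

Working with logarithms excludes the zero solution, but on large noisy planar triangulations it does not prevent collapse. No change of residual loss repairs this. Suitable weights reduce the random drift from first to second order in the noise, and no synchronizer does better.

The results have several limits.

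- They concern the synchronized scales and lengths. We do not analyze TriP's final displacement-averaging step.
- The theorem for arbitrary losses needs a planar triangulation and bounded in-plane noise. For denser graphs and spatial noise we treat only least squares.
- Rules whose weights use the *measured* triangle shapes fall outside Definition 2.1. Whether such a rule can remove the drift is open.
- Theorem 3.3 controls variance, not bias.
- The divergence is slow and we report no experiments. At practical sizes, the first-order effect in Theorem 3.3(a) is likely to matter most.

# Appendix

## A Theory for Arbitrary Synchronizers

**Overview.** We show that one log-ratio $g_e$ can be changed by perturbing nearby directions, at the price of rescaling nearby pieces. This requires the scales to fail to close up around some nearby camera, which the noise ensures. Adding these local moves gives a perturbation that changes $g$ only by a gradient. Integration by parts along it proves the theorem.

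### A.1 Flows and creases

For $J\in\mathbb R^{E^\circ}$, put $J_{e^\pm,e}=\pm J_e$, and put $J_{t,e}=0$ on boundary edges. Then

$$
(D^\top J)_t=\sum_{e\subset t}J_{t,e},\qquad \langle J,g\rangle=-\sum_{t}\sum_{e\subset t}J_{t,e}\log\sin\alpha_{t,e}.
$$

Define the *crease* $\gamma_e(J)=\partial\langle J,g\rangle/\partial\varepsilon_e$, with $J$ held fixed. Let $e,e',e''$ be the edges of $t$ in counterclockwise order. Increasing $\varepsilon_e$ decreases $\alpha_{t,e'}$ and increases $\alpha_{t,e''}$ at unit rate. Hence

$$
\gamma_e(J)=\sum_{t\supset e}\big(J_{t,e'}\cot\alpha_{t,e'}-J_{t,e''}\cot\alpha_{t,e''}\big). \tag{3}
$$

A triangle with counterclockwise side vectors $q,q',q''$ and opposite angles $\alpha,\alpha',\alpha''$ satisfies

$$
q'\cot\alpha'-q''\cot\alpha''=q^\perp . \tag{4}
$$

To check this, take the vertices $(0,0)$, $(\ell,0)$, $(a,b)$ with $b>0$ and $q=(\ell,0)$. Then $\cot\alpha'=a/b$ and $\cot\alpha''=(\ell-a)/b$, and the left side equals $(0,\ell)$.

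Let $u_{t,e}$ be the measured unit direction of $e$, oriented counterclockwise around $t$. By the law of sines, the three vectors $h_{t,e}u_{t,e}$ form a triangle. There is therefore a unique $G_t\in\mathbb R^2$ with

$$
J_{t,e}=\langle G_t,h_{t,e}u_{t,e}\rangle+\tfrac13(D^\top J)_t\qquad(e\subset t). \tag{5}
$$

**Lemma A.1 (Transport across an edge).** *For $e\in E^\circ$,*

$$
\|G_{e^+}-e^{g_e}G_{e^-}\|\le C\big(|\gamma_e(J)|+|(D^\top J)_{e^+}|+|(D^\top J)_{e^-}|\big).
$$

*Proof.* Put $u=u_{e^+,e}=-u_{e^-,e}$ and $Y=h_{e^+,e}G_{e^+}-h_{e^-,e}G_{e^-}$. Let $\theta$ be the sum of the two absolute divergences. Since $J_{e^+,e}+J_{e^-,e}=0$, equation (5) gives $\langle Y,u\rangle=O(\theta)$. Equations (3)–(5) give $\langle Y,u^\perp\rangle=\gamma_e(J)+O(\theta)$. Divide by $h_{e^+,e}$. ∎

### A.2 Holonomy and local moves

For an interior camera $v$, walk once around $v$ through the triangles containing it. Add $g_e$ when crossing from $e^-$ to $e^+$, and subtract it when crossing the other way. Call the sum the *holonomy* $k_v$. It is bounded by $C$ and depends only on the noise in the star of $v$, meaning the edges of those triangles.

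For $e\in E^\circ$, let the *patch* $P_e$ consist of the triangles whose interiors meet the disc of radius $r_0$ about the midpoint of $e$. Choose $r_0\ge3\kappa$, depending only on $\kappa$, so large that each patch contains five edge-disjoint stars of interior cameras. Each patch has bounded size, and each triangle lies in boundedly many patches. A patch is connected in the overlap graph because the intersection of the disc with $Q$ is convex.

Fix a patch $P=P_e$, and let $k\in\mathbb R^5$ be the vector of its five holonomies.

**Lemma A.2 (Holonomy is rarely small).** *We have $\mathbb P(\|k\|\le\delta)\le C(\delta/\sigma)^5$ and $\mathbb E\|k\|^{-4}\le C\sigma^{-4}$.*

*Proof.* Take a triangle $t$ containing $v$, and let $a$ be its edge opposite $v$. The variable $\varepsilon_a$ enters $k_v$ only through $t$. If $\alpha',\alpha''$ are the angles of $t$ at the ends of $a$, then

$$
\Big|\frac{\partial k_v}{\partial\varepsilon_a}\Big|=\cot\alpha'+\cot\alpha''=\frac{\sin\alpha_{t,a}}{\sin\alpha'\sin\alpha''}\ge c .
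$$

Conditioning on the other variables shows that $k_v$ has density at most $C/\sigma$. The five holonomies are independent, so $k$ has density at most $C\sigma^{-5}$. Both claims follow by integration in $\mathbb R^5$. ∎

Let $I_P$ be the set of edges shared by two triangles of $P$. Let $E_P$ be the set of edges of $E^\circ$ that belong to some triangle of $P$. We write $\partial_V$ for the derivative with respect to $\varepsilon$ in the direction $V$.

**Lemma A.3 (Local move).** *On $\{k\ne0\}$ there are $V^e\in\mathbb R^{I_P}$ and $\eta^e\in\mathbb R^P$, depending smoothly on the noise in $P$ and on nothing else, such that*

$$
\partial_{V^e}\,g=\mathbf 1_e+D\eta^e .
$$

*Here $V^e$ and $\eta^e$ are extended by zero. Their norms are at most $C/\|k\|$, and their first derivatives are at most $C/\|k\|^2$.*

*Proof.* Define $B:\mathbb R^{I_P}\times\mathbb R^P\to\mathbb R^{E_P}$ by $B(V,\eta)=\partial_Vg-D\eta$. Both terms vanish outside $E_P$. The matrix $B$ depends only on the noise in $P$ and has bounded derivatives. Its transpose is

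$$
B^\top J=\big((\gamma_a(J))_{a\in I_P},\ -(D^\top J)|_P\big).
$$

Put $M=\|B^\top J\|$. Let $v$ be the one of the five cameras with the largest $|k_v|$, and let $t\ni v$. Applying Lemma A.1 around $v$ gives

$$
|1-e^{k_v}|\,\|G_t\|\le CM .
$$

Hence $\|G_t\|\le CM/\|k\|$. Applying Lemma A.1 along paths in $P$, and using $\|k\|\le C$, gives the same bound on every triangle of $P$. By (5),

$$
\|J\|\le C\|B^\top J\|/\|k\| .
$$

Thus $B$ is surjective, and $B^\dagger=B^\top(BB^\top)^{-1}$ has norm at most $C/\|k\|$. Set $(V^e,\eta^e)=B^\dagger\mathbf 1_e$. The derivative bound follows from

$$
\partial B^\dagger=-B^\dagger(\partial B)B^\dagger+(I-B^\dagger B)(\partial B)^\top(BB^\top)^{-1}.\qquad∎
$$

**Lemma A.4 (Integration by parts).** *There is a random variable $S^e$, depending only on the noise in $P_e$, such that*

$$
\mathbb E[\partial_{V^e}\Phi]=-\mathbb E[\Phi S^e]
$$

*for every smooth $\Phi$ on $[-\sigma,\sigma]^E$. Moreover, $\mathbb ES^e=0$ and $\mathbb E(S^e)^2\le C\sigma^{-4}$.*

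*Proof.* Put

$$
S^e=\sum_{a\in I_P}\Big(\frac{\partial V^e_a}{\partial\varepsilon_a}+\frac{V_a^e}{\sigma}\,\frac{p'}{p}\Big(\frac{\varepsilon_a}{\sigma}\Big)\Big).
$$

By Lemma A.3,

$$
|S^e|\le C\|k\|^{-2}+C\sigma^{-1}\|k\|^{-1}\sum_{a\in I_P}\big|(p'/p)(\varepsilon_a/\sigma)\big| .
$$

Lemma A.2, Cauchy–Schwarz and the fourth-moment assumption on $p'/p$ give the second-moment bound.

Let $\chi$ be smooth, zero on $[0,1]$, and one on $[2,\infty)$. Integrate by parts with the smooth field $\chi(\|k\|/\delta)V^e$. There is no boundary term because $p(\pm1)=0$. The term containing $\chi'$ is at most

$$
C\|\Phi\|_\infty\,\delta^{-2}\,\mathbb P(\|k\|\le2\delta),
$$

which tends to zero as $\delta\to0$. Dominated convergence proves the identity. Taking $\Phi=1$ gives $\mathbb ES^e=0$. ∎

### A.3 Proof of Theorem 3.1

Write $R=R(f)$ and $\varphi=(D^\top D)^\dagger f$, so that $\|D\varphi\|^2=R$. Let $\Pi$ be the orthogonal projection onto $\ker D^\top$. Since $g=\Pi g+D(D^\top D)^\dagger D^\top g$, Definition 2.1 gives

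$$
Z:=\langle f,\hat z\rangle-m=\langle D\varphi,g\rangle+F(\Pi g)
$$

for a measurable function $F$.

**Combining the local moves.** Put

$$
V=\sum_e(D\varphi)_eV^e,\qquad \eta=\sum_e(D\varphi)_e\eta^e,\qquad S=\sum_e(D\varphi)_eS^e .
$$

By Lemma A.3, $\partial_Vg=D(\varphi+\eta)$. Consequently,

$$
\partial_V(\Pi g)=0,\qquad \partial_V\langle D\varphi,g\rangle=R+\langle f,\eta\rangle. \tag{6}
$$

Each $S^e$ has mean zero and is independent of $S^{e'}$ for all but boundedly many $e'$. Hence

$$
\mathbb ES^2\le C\sigma^{-4}R. \tag{7}
$$

Lemmas A.2 and A.3 give $\mathbb E\|\eta^e\|\le C/\sigma$. By Cauchy–Schwarz and the bounded overlap of the patches,

$$
\mathbb E|\langle f,\eta\rangle|\le\frac C\sigma\sum_e|(D\varphi)_e|\,\|f|_{P_e}\|\le\frac C\sigma\sqrt R\,\|f\|. \tag{8}
$$

**Testing against a clipped error.** Choose a smooth $\Lambda$ with $0\le\Lambda'\le1$, $\Lambda'=1$ on $[-K,K]$, and $|\Lambda|\le2K$. If $F$ is smooth, Lemma A.4 and (6) give

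$$
\mathbb E\big[\Lambda'(Z)\,(R+\langle f,\eta\rangle)\big]=-\mathbb E[\Lambda(Z)S]. \tag{9}
$$

No derivative of $F$ appears in (9). Every measurable $F$ is a limit of smooth functions almost everywhere for the law of $\Pi g$. Dominated convergence therefore extends (9) to all measurable $F$.

Combining (7)–(9) yields

$$
R\,\mathbb P(|Z|\le K)\le CK\sigma^{-2}\sqrt R+C\sigma^{-1}\sqrt R\,\|f\| .
$$

Divide by $R$. ∎

### A.4 Consequences for edge lengths

For every nonconstant $\psi$, Cauchy–Schwarz gives $R(f)\ge\langle f,\psi\rangle^2/\|D\psi\|^2$. We apply this twice, measuring the position of a triangle by its centroid.

- For $f=\mathbf 1_t-\mathbf 1_u$ at distance $r\ge2$, take $\psi_s=\log(1+\min\{\operatorname{dist}(s,t),r\})$. Then $\|D\psi\|^2\le C\log r$, so $R(f)\ge c\log r$.
- For the left–right contrast, let $\psi$ be the first coordinate divided by $L$. Then $|\langle f,\psi\rangle|\ge c$ and $\|D\psi\|^2\le C$, so $R(f)\ge c$.

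*Proof of Corollary 3.2.* Take edges $e,e'$ at distance at least $\sqrt L$, with designated triangles $t,t'$. The residual $D\hat z-g$ is unchanged by $g\mapsto g+D\varphi$. Adding $F_e$ to $\hat z_t$ and $F_{e'}$ to $\hat z_{t'}$ thus produces another synchronizer. The terms $\log h$ in (2) are bounded, so Theorem 3.1 gives

$$
\mathbb P\big(|\log(\hat\ell_e/\hat\ell_{e'})|\le\log K\big)\le\frac{C\log K}{\sigma^2\sqrt{\log n}} .
$$

Only a fraction $C/L$ of the pairs of edges are closer than $\sqrt L$. The number of ordered pairs whose ratio lies in $[1/K,K]$ is at least $N_K^2$. Summing over pairs proves part 1.

For part 2, let $0<\delta'<\min\{\delta,1/2\}$. By Markov's inequality, at most a fraction $\delta'$ of $A$ has length above $1/\delta'$. At most $N_{1/\delta'^2}$ edges have length in $[\delta',1/\delta']$. Since $|E|\le3n$, part 1 shows that this number is $o(|A|)$ in probability. Now let $\delta'\to0$.

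Part 3 is Theorem 3.1 for the left–right contrast, with $m=\langle f,z^*\rangle$ and $K=c\sigma^2$. ∎

## B Theory for Least-Squares Synchronization

**Overview.** A least-squares contrast is the pairing of $g$ with an electrical current. Its first-order variance is the sum of the squared creases of that current. Unbalanced weights force creases wherever current flows. With cotangent weights, the current is close to the flux of a continuum potential, whose creases are small.

In Sections B.1–B.3, creases are evaluated at $\varepsilon=0$. With $W=\operatorname{diag}(w_e)$, we have

$$
\langle f,\hat z\rangle=\langle J,g\rangle,\qquad J=WD(D^\top WD)^\dagger f .
$$

Among flows with $D^\top J=f$, this current minimizes $\sum_eJ_e^2/w_e$. Hence $R\le\|J\|^2\le\kappa^2R$.

### B.1 Variance and creases

We use the Efron–Stein inequality [10]. For a function $X$ of independent variables, it states that $\operatorname{Var}X\le\frac12\sum_e\mathbb E(X-X^{(e)})^2$, where $X^{(e)}$ is obtained by resampling the $e$-th variable.

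**Lemma B.1.** *For a deterministic $J$,*

$$
c\sigma^2\|\gamma(J)\|^2-C\sigma^4\|J\|^2\le\operatorname{Var}\langle J,g\rangle\le C\sigma^2\|\gamma(J)\|^2+C\sigma^4\|J\|^2 .
$$

*Proof.* Put $X=\langle J,g\rangle$. Let $\mu_e$ be the sum of $|J|$ over the edges of the triangles containing $e$, so that $\|\mu\|\le C\|J\|$. If $\varepsilon'_e$ is the resampled value, (3) gives

$$
X-X^{(e)}=(\varepsilon_e-\varepsilon_e')\big(\gamma_e(J)+O(\sigma\mu_e)\big).
$$

Efron–Stein gives the upper bound. Also,

$$
\operatorname{Cov}(X,\varepsilon_e)=\tfrac12\mathbb E\big[(X-X^{(e)})(\varepsilon_e-\varepsilon'_e)\big]=\operatorname{Var}(\varepsilon_e)\big(\gamma_e(J)+O(\sigma\mu_e)\big).
$$

Bessel's inequality, $\operatorname{Var}X\ge\sum_e\operatorname{Cov}(X,\varepsilon_e)^2/\operatorname{Var}(\varepsilon_e)$, gives the lower bound. ∎

### B.2 Proof of Theorem 3.3(a)

The upper bound follows from $\|\gamma(J)\|\le C\|J\|$.

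For the lower bound, fix a patch $P$ and put

$$
M_P=\sum_{t\in P}|f_t|+\sum_{e\in I_P}|\gamma_e(J)| .
$$

At zero noise, $g=Dz^*$. Lemma A.1 then shows that the vectors $e^{-z_t^*}G_t$, $t\in P$, all lie within $CM_P$ of one vector $H$. Let $q^*_{t,e}$ be the true counterclockwise side vectors. By (5),

$$
J_{t,e}=\langle H,q^*_{t,e}\rangle+O(M_P)\qquad(t\in P). \tag{10}
$$

Let $v$ be an interior camera whose star lies in $P$. Let $t_j$ be the triangle to the left of the edge from $v$ to $j$, so that $q^*_{t_j,vj}=x_j^*-x_v^*$. Since $W^{-1}J$ is a gradient, the sum $\sum_jJ_{t_j,vj}/w_{vj}$ telescopes to zero. By (10),

$$
|\langle H,b_v\rangle|\le CM_P .
$$

Unbalancedness, applied in the direction of $H$, gives $\beta\|H\|\le CM_P$. Since $\beta\le C$, equation (10) gives $\beta\|J|_{E_P}\|\le CM_P$. Squaring and summing over patches,

$$
\beta^2\|J\|^2\le C\big(\|f\|^2+\|\gamma(J)\|^2\big).
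$$

Insert this in Lemma B.1. The term $C\sigma^4\|J\|^2$ is absorbed when $\sigma\le c\beta$. ∎

### B.3 Proof of Theorem 3.3(b)

**A continuum potential.** Let $\tilde f=f_t/|t|$ on each triangle $t$. Solve $-\Delta U=\tilde f$ on $Q$ with zero Neumann data. The cosine expansion gives $U\in H^2(Q)$ and

$$
\|\nabla^2U\|=\|\tilde f\|\le C\|f\|,\qquad \|\nabla U\|\le CL\|f\|. \tag{11}
$$

Let $\bar U_t$ be the mean of $U$ on $t$. By the Poincaré and trace inequalities on triangles, $\|D\bar U\|\le C\|\nabla U\|$. Therefore $\|\nabla U\|^2=\langle f,\bar U\rangle\le\sqrt R\,\|D\bar U\|$ implies

$$
\|\nabla U\|\le C\sqrt R. \tag{12}
$$

Let $U_t$ be the affine function with the same mean and mean gradient as $U$ on $t$, and put $a_t=\nabla U_t$. Set $\omega_t=\|\nabla^2U\|_{L^2(t)}$ and $\omega_e=\sum_{t\supset e}\omega_t$. The same inequalities give

$$
\|U-U_t\|_{L^2(e)}+\|\nabla U-a_t\|_{L^2(e)}\le C\omega_t\qquad(e\subset t).
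$$

Hence $a_{e^+}-a_{e^-}=O(\omega_e)$, and $U_{e^+}-U_{e^-}=O(\omega_e)$ at all points within bounded distance of $e$.

**A comparison flow.** With $\nu_{t,e}$ the outward unit normal, define

$$
J^0_{t,e}=-\int_e\langle\nabla U,\nu_{t,e}\rangle=-\ell_e^*\langle a_t,\nu_{t,e}\rangle+O(\omega_t), \tag{13}
$$

where $\ell^*_e$ is the true length. This flow vanishes on the boundary and satisfies $D^\top J^0=f$. For any layout, it shows that $R\le\|J^0\|^2\le CL^2\|f\|^2$, which is the upper bound on $R$ stated in Section 2.3.

Let $o_t$ be the circumcenter of $t$. For cotangent weights,

$$
o_{e^-}-o_{e^+}=(\ell_e^*/w_e)\,\nu_{e^+,e}.
$$

Thus $\psi_t=U_t(o_t)$ satisfies $w_e(D\psi)_e=J^0_e+O(\omega_e)$.

The flow $J^0-J$ is divergence-free. It is therefore orthogonal to $J-WD\psi$ in the inner product defined by $W^{-1}$. Pythagoras and (11) give

$$
\|J^0-J\|\le C\|J^0-WD\psi\|\le C\|f\|. \tag{14}
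$$

**The creases.** Since $\ell_e^*\nu_{t,e}=-(q^*_{t,e})^\perp$, equation (13) reads

$$
J^0_{t,e}=\langle-a_t^\perp,q^*_{t,e}\rangle+O(\omega_t).
$$

By (3) and (4), the triangle $t$ contributes $-\langle a_t,q^*_{t,e}\rangle+O(\omega_t)$ to $\gamma_e(J^0)$.

On an interior edge, the two side vectors are opposite, so $\gamma_e(J^0)=O(\omega_e)$. On a boundary edge, $\gamma_e(J^0)^2\le C\int_e\|\nabla U\|^2+C\omega_e^2$. The trace inequality on the square, with (11) and (12), gives

$$
\int_{\partial Q}\|\nabla U\|^2\le C\Big(\frac{\|\nabla U\|^2}{L}+\|\nabla U\|\,\|\nabla^2U\|\Big)\le C\sqrt R\,\|f\| .
$$

Finally, $\|f\|\le C\sqrt R$ because $D^\top$ is bounded. Together with (14), these estimates give $\|\gamma(J)\|^2\le C\sqrt R\,\|f\|$. Lemma B.1 completes the proof. ∎

### B.4 Proof of Theorem 3.4

The least-squares contrast is again given by a deterministic current with divergence $f$. Let $J_{t,e}$ be its net flow out of $t$ into the other triangles on $e$. Then

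$$
\langle f,\hat z\rangle=-\sum_{t,e}J_{t,e}\log h_{t,e},\qquad \sum_{e\subset t}J_{t,e}=f_t,\qquad \sum_{t\supset e}J_{t,e}=0 .
$$

Suppose $n_e$ triangles contain $e$. Sending $(J_{t,e}-J_{u,e})/n_e$ from $t$ to $u$ defines a flow with divergence $f$ and energy $\sum_{t,e}J_{t,e}^2/n_e$. Hence

$$
R(f)\le\sum_{t,e}J_{t,e}^2. \tag{15}
$$

Write $\log h_{t,e}=H(\xi_a,\xi_b)$, where $a,b$ are the other edges of $t$. Define its interaction part by

$$
H^\circ=H-\mathbb E[H\mid\xi_a]-\mathbb E[H\mid\xi_b]+\mathbb EH .
$$

The pair $\{a,b\}$ determines $(t,e)$. Interaction parts of different pairs are orthogonal to one another and to all functions of a single $\xi$. Therefore

$$
\operatorname{Var}\langle f,\hat z\rangle\ge\sum_{t,e}J_{t,e}^2\,\mathbb E(H^\circ_{t,e})^2. \tag{16}
$$

Let $\xi_a',\xi_b'$ be independent copies. The double difference

$$
H(\xi_a,\xi_b)-H(\xi_a',\xi_b)-H(\xi_a,\xi_b')+H(\xi_a',\xi_b')
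$$

has second moment $4\mathbb E(H^\circ)^2$. By Taylor's theorem, it equals

$$
\sigma^2(\xi_a-\xi_a')^\top M(\xi_b-\xi_b')+O(\sigma^3),
$$

where $M$ is the mixed Hessian of the log-sine at the true directions. For perturbations in the plane of $t$, the entry of $M$ is $\pm1/\sin^2\alpha^*_{t,e}$. Thus $\|M\|_F\ge1$.

By the variance assumption, the main term has second moment at least $4\sigma^4/\kappa^2$. Hence $\mathbb E(H^\circ)^2\ge c\sigma^4$, and (15) and (16) prove the lower bound.

For the upper bound, each $\log h_{t,e}$ is $C\sigma$-Lipschitz in the noise, and each $\xi_a$ affects boundedly many of them. Efron–Stein bounds the variance by $C\sigma^2\sum_{t,e}J_{t,e}^2$. For weights in $[1/\kappa,\kappa]$, energy minimality and bounded degree make this at most $C\sigma^2R(f)$. ∎

## C Theory for Constrained Least Squares on Locations

**Overview.** Direction residuals control the symmetric gradient of the rotated location error. We apply Korn's inequality [6] in the following form: for $\mathbf w\in H^1(Q;\mathbb R^2)$ there is a constant skew matrix $A$ with $\|\nabla\mathbf w-A\|\le C\|\operatorname{sym}\nabla\mathbf w\|$. By scaling, $C$ does not depend on $L$.

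*Proof of Proposition 3.5.* Put $s=\sum_{ij}\langle x_i^*-x_j^*,d_{ij}\rangle\ge cn$ and $u=sy-x^*$. Extend $u$ affinely on each triangle, so that $\|\nabla u\|^2\asymp\sum_{ij}\|u_i-u_j\|^2$.

The configuration $x^*/s$ is feasible, and the objective at $x^*$ is at most $C\sigma^2n$. Optimality of $y$ therefore gives

$$
\sum_{ij}\langle u_i-u_j,d_{ij}^\perp\rangle^2\le C\sigma^2n .
$$

Replacing the measured directions by the true ones,

$$
\sum_{ij}\langle u_i-u_j,(d_{ij}^*)^\perp\rangle^2\le C\sigma^2(n+\|\nabla u\|^2).
$$

On each triangle, the three inner products on the left are, up to factors bounded above and below, the values of the quadratic form $\operatorname{sym}\nabla(u^\perp)$ in three well-separated directions. They thus control its norm. Korn's inequality for $u^\perp$ gives $\tau\in\mathbb R$ with

$$
\|\nabla u-\tau I\|^2\le C\sigma^2(n+\|\nabla u\|^2).
$$

The constraint implies

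$$
0=\sum_{ij}\langle u_i-u_j,d_{ij}\rangle=\tau s+O\big(\sqrt n\,\|\nabla u-\tau I\|\big).
$$

Hence $|\tau|\sqrt n\le C\|\nabla u-\tau I\|$, and so $\|\nabla u\|^2\le C\sigma^2(n+\|\nabla u\|^2)$. For $\sigma\le c$ the last term is absorbed, leaving $\|\nabla u\|^2\le C\sigma^2n$. ∎
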